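\documentclass[11pt]{article}
\usepackage[margin=2.1cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\x}{\bs x}
\newcommand{\y}{\bs y}
\newcommand{\z}{\bs z}
\newcommand{\om}{\bs\omega}
\newcommand{\im}{\mathrm i}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\wh}{\widehat}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sign}{\operatorname{sign}}

\title{No flatter wave: the bitrate of asymmetric kernel machines\\ and the optimality of universal quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A client describes a signal of $\R^d$ with $b$ bits to a server that runs a kernel machine. Schellekens and Jacques showed that square-wave features at the client, paired with cosine features at the server, recover any shift-invariant kernel without distortion. We determine how far this scheme is from the best one. For every shift-invariant kernel with the symmetries of the cube and no constant component, an undistorted scheme with root mean squared error $\epsilon$ on all machines of unit norm needs $b\ge\frac d2\log_2(1+\frac1{d\epsilon^2})$. This bound is attained up to a factor $1+o(1)$ when $1/d\ll\epsilon^2\ll1$. For the Gaussian kernel it is attained up to a universal factor for all $d$ and all $\epsilon\le1$, although the signals range over the whole space.

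We then prove that, for the Gaussian kernel in high dimension, the square wave and the cosine are asymptotically optimal among all i.i.d.\ one-bit features, periodic or not. The proof rests on a sharp, dimension-free inequality: on a closed manifold of nonnegative Ricci curvature, every nonconstant real Laplace eigenfunction satisfies $\|u\|_1\le\frac{2\sqrt2}{\pi}\|u\|_2$ for the normalized volume, with equality for a plane wave.
\end{abstract}

\section{Introduction}

A kernel machine answers a query $\x$ by computing $F(\x)=\sum_i\alpha_i\kappa(\x-\y_i)$. The query is often recorded by a small device, while the machine is stored on a remote server. The device does not know $F$, and it can only send a short description of $\x$. Random Fourier features~\cite{RR} give such a description, but replacing them by their signs changes the kernel~\cite{BRM}. Schellekens and Jacques~\cite{SJ} observed that the change disappears if only one of the two signals is quantized. With the square wave $q=\sign\circ\cos$, also called the universal quantizer~\cite{Bou}, their estimator is
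\begin{equation}\label{eq:SJ}
\wh\kappa(\x,\y)=\frac{\pi}{2m}\sum_{j=1}^m q(\om_j^\top\x+\xi_j)\cos(\om_j^\top\y+\xi_j),
\end{equation}
where the $\om_j$ follow the spectral measure of $\kappa$ and the dithers $\xi_j$ are uniform on $[0,2\pi)$. They name the trade-off between bitrate and accuracy as the goal of this line of work, and they leave open whether multi-bit quantizers or other periodic maps improve it. We answer both questions for the Gaussian kernel, without restricting the competing schemes to periodic ones.

\paragraph{The bitrate of a kernel machine:}
Let the client use any encoder, and let the server form any estimate $\wh\kappa(\x,\y)$ from the message and $\y$. We measure the mean squared error made on $F(\x)$ when $\wh\kappa$ replaces $\kappa$, relative to the squared Hilbert norm of $F$. The number of bits needed for an error $\epsilon^2$ is governed by
\begin{equation}\label{eq:S}
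S(d,\epsilon):=\frac d2\log_2\Big(1+\frac1{d\epsilon^2}\Big).
\end{equation}
This is a non-asymptotic lower bound for all the usual kernels (Thm~\ref{thm:lower}). Its constant is exact when $1/d\ll\epsilon^2\ll1$. In that regime, \eqref{eq:SJ} uses $\pi^2\ln(2)/4\approx1.71$ times as many bits as necessary. For the Gaussian kernel, \eqref{eq:S} has the right order at every accuracy (Thm~\ref{thm:tradeoff}). The best squared error thus behaves as $1/b$ up to $b\approx d$, and as $d^{-1}2^{-\Theta(b/d)}$ afterwards, whereas that of \eqref{eq:SJ} stays of order $1/b$. Multi-bit universal quantization starts this exponential decay, provided the server also uses \emph{products} of the features it receives.

\paragraph{The best one-bit feature:}
The optimal schemes give up the simplest property of \eqref{eq:SJ}, which is an inner product with $m$ independent bits. Within that class, a bit could still describe any random partition of $\R^d$, such as a checkerboard or the sign of a Gaussian field. We show that none of them improves on the square wave for the Gaussian kernel in high dimension: the minimax squared error is $(\pi^2/8+o(1))/m$ (Thm~\ref{thm:onebit} and Cor.~\ref{cor:minimax}). The reason is geometric. The spectrum of this kernel lies in a thin spherical shell. We prove that, in any dimension, no superposition of waves with a common wavelength is closer to a $\pm1$-valued function than a single plane wave (Thm~\ref{thm:flat}).

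\subsection{Related work}

\paragraph{Quantized random Fourier features:}
The known constructions include universal quantization~\cite{Bou,BRM,SJ}, random thresholds and stochastic rounding~\cite{RL,ZMDR}, Lloyd--Max quantizers~\cite{LL}, and noise shaping~\cite{ZKCS}. These works analyze or optimize a quantizer applied to given Fourier features. Our lower bounds also range over the features themselves.

\paragraph{Compression for linear machines:}
Estimating an inner product of unit vectors in high dimension takes order $\epsilon^{-2}$ bits~\cite{KNR}, and \cite{AK} gives the dependence on the dimension for finite point sets. For correlation estimation, the sharp constant $1/(2\ln2)$ is due to~\cite{HS,HLPS}. Expression~\eqref{eq:S} is known as a lower bound for unbiased compression of vectors of $\R^d$~\cite{SSR}. Restricting Gaussian machines to the unit sphere leads to such a linear problem, with $e\epsilon^2$ in place of $\epsilon^2$. This gives the order of our lower bound for that kernel, but not its constant. Upper bounds for linear machines on $\R^d$ do not give \eqref{eq:S} for kernel machines, whose feature space has infinite dimension and whose signal set is not compact.

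\paragraph{Comparison with one-dimensional profiles:}
The amplitude and phase used in Sec.~\ref{sec:flat} come from the gradient estimates of Li and Yau~\cite{LY} and of Zhong and Yang~\cite{ZY}. Payne and Stakgold~\cite{PS} bounded the mean-to-peak ratio of the Dirichlet ground state of a convex domain by $2/\pi$. These maximum principle arguments normalize an eigenfunction by its supremum. We need to normalize it by its $L^2$ norm, and we do not know of an earlier proof of Thm~\ref{thm:flat}. Stripes were also shown recently to minimize the sum of a perimeter and a Coulomb or Yukawa repulsion~\cite{Reg,Cal}. Our problem has a similar extremizer, but no perimeter term.

\subsection{Paper organization}

Sec.~\ref{sec:prelim} defines the schemes and their risk. Sec.~\ref{sec:lower} proves the lower bound, and Sec.~\ref{sec:upper} constructs matching schemes. Sec.~\ref{sec:flat} proves the eigenfunction inequality, which Sec.~\ref{sec:onebit} applies to one-bit features. Sec.~\ref{sec:conclusion} lists what remains open.

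\subsection{Notations}

Vectors are in bold, $\|\cdot\|$ is their Euclidean norm, and $\im^2=-1$. We write $\gamma_t$ for the density of $\mathcal N(0,t\bs I_d)$. Mutual information is in nats, and $\Var Z=\E|Z-\E Z|^2$ for complex $Z$. On a closed (compact, connected, boundaryless) manifold, integrals and norms $\|\cdot\|_p$ refer to the volume normalized to one. The letter $C$ denotes a universal constant that may change between occurrences.

\section{Preliminaries}\label{sec:prelim}

\subsection{Kernels and kernel machines}

We consider kernels $\kappa(\bs u)=\int e^{\im\om^\top\bs u}\ud\Lambda(\om)$, where $\Lambda$ is a symmetric probability measure on $\R^d$ with $\Lambda(\{0\})=0$. The \emph{Gaussian kernel} is $e^{-\|\bs u\|^2/2}$, with $\Lambda=\mathcal N(0,\bs I_d)$. Other bandwidths follow by scaling. A \emph{machine} is a finite sum $F=\sum_i\alpha_i\kappa(\cdot-\y_i)$ with real coefficients. Setting $\phi(\om)=\sum_i\alpha_ie^{-\im\om^\top\y_i}$, its values and its norm in the reproducing kernel Hilbert space $\mathcal H$ are
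\begin{equation}\label{eq:spectral}
F(\x)=\int\phi(\om)e^{\im\om^\top\x}\ud\Lambda(\om),\qquad
\|F\|_{\mathcal H}^2=\sum_{i,j}\alpha_i\alpha_j\kappa(\y_i-\y_j)=\int|\phi|^2\ud\Lambda .
\end{equation}

\begin{definition}[Spectral dimension]
We denote by $d_\Lambda\in[1,d]$ the largest number such that $\E[\om\om^\top\mid\|\om\|]\preceq\|\om\|^2\bs I_d/d_\Lambda$ almost surely, for $\om\sim\Lambda$.
\end{definition}

If $\kappa$ is invariant under permutations and sign changes of the coordinates, then $d_\Lambda=d$. This covers all radial kernels and the Laplace kernel $e^{-\|\bs u\|_1}$.

\subsection{Asymmetric schemes}

\begin{definition}[Scheme and risk]
A \emph{$b$-bit scheme} consists of a shared random variable $R$, a message $M(\x,R)\in\{0,1\}^b$, and real functions $\psi_M(\y,R)$, all jointly measurable. It produces
\[
\wh\kappa(\x,\y)=\psi_{M(\x,R)}(\y,R),\qquad \wh F(\x)=\textstyle\sum_i\alpha_i\wh\kappa(\x,\y_i).
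\]
It is \emph{undistorted} if $\E\wh\kappa(\x,\y)=\kappa(\x-\y)$ for all $\x,\y$. It has \emph{risk} at most $\epsilon^2$ if
\begin{equation}\label{eq:risk}
\E\big(\wh F(\x)-F(\x)\big)^2\le\epsilon^2\|F\|_{\mathcal H}^2\quad\text{for all $\x\in\R^d$ and all finite families $(\alpha_i,\y_i)$.}
\end{equation}
We write $b^*(\epsilon)$ for the fewest bits of an undistorted scheme with risk at most $\epsilon^2$.
\end{definition}

The normalization in \eqref{eq:risk} is that of margin theory. By Chebyshev's inequality, a query with $|F(\x)|\ge\tau\|F\|_{\mathcal H}$ receives the wrong sign with probability at most $\epsilon^2/\tau^2$.

\begin{example}\label{ex:SJ}
The scheme \eqref{eq:SJ} is undistorted~\cite{SJ}. Since $q^2=1$, one feature contributes a term of second moment $\frac{\pi^2}4\E(\sum_i\alpha_i\cos(\om^\top\y_i+\xi))^2=\frac{\pi^2}8\|F\|_{\mathcal H}^2$. Hence $\Var\wh F(\x)=\frac1m(\frac{\pi^2}8\|F\|_{\mathcal H}^2-F(\x)^2)$, and the risk is $\pi^2/(8m)$.
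\end{example}

Requiring an undistorted scheme costs little, because the client can transmit its own bias.

\begin{lemma}\label{lem:debias}
If some $b$-bit scheme has risk at most $\epsilon^2$, then for every $m\ge1$ some undistorted $(b+m)$-bit scheme has risk at most $(1+\frac\pi{2m})\epsilon^2$.
\end{lemma}
\begin{proof}
By \eqref{eq:risk}, $F\mapsto F(\x)-\E\wh F(\x)$ is a linear form of norm at most $\epsilon$. Let $v_{\x}\in\mathcal H$ represent it. Take an isonormal Gaussian process $\mathcal W$ on the separable space $\mathcal H$ and an independent $g\sim\mathcal N(0,1)$. The client sends
\[
s=\sign\big(\mathcal W(v_{\x})+(\epsilon^2-\|v_{\x}\|_{\mathcal H}^2)^{1/2}g\big).
\]
The variable $\epsilon\sqrt{\pi/2}\,s\,\mathcal W(F)$ is linear in $F$, has mean $\langle v_{\x},F\rangle$, and has second moment $\frac\pi2\epsilon^2\|F\|_{\mathcal H}^2$. The server adds to $\wh F(\x)$ the average of $m$ independent copies of it.
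\end{proof}

\section{Lower bound on the bitrate}\label{sec:lower}

The function $\wh\kappa(\x,\cdot)$ resembles a bump centered at $\x$. Someone who holds a noisy copy of $\x$ can therefore denoise it by following the gradient of this function. The gains obtained at all noise levels add up to at most the length of the message.

\begin{theorem}[Lower bound]\label{thm:lower}
For every kernel and every $\epsilon>0$, we have $b^*(\epsilon)\ge S:=S(d_\Lambda,\epsilon)$. A possibly distorted scheme with risk at most $\epsilon^2$ needs at least $S-3\sqrt S-1$ bits.
\end{theorem}
\begin{proof}
Take an undistorted $b$-bit scheme satisfying \eqref{eq:risk}. For fixed $\x$, the bounded function $\epsilon^2\kappa(\y-\y')-\operatorname{Cov}(\wh\kappa(\x,\y),\wh\kappa(\x,\y'))$ is positive semidefinite. Given $w\in L^1(\R^d)$, test it on $n$ independent points of density $|w|/\|w\|_{L^1}$ with coefficients $\sign w(\y_i)/n$. Taking expectations and letting $n\to\infty$ gives
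\begin{equation}\label{eq:L1}
\Var\int w(\y)\wh\kappa(\x,\y)\ud\y\le\epsilon^2\int\Big|\int w(\y)e^{-\im\om^\top\y}\ud\y\Big|^2\ud\Lambda(\om).
\end{equation}

\emph{Step 1: information as a sum of denoising gains.}
Let $\bs X\sim\mathcal N(0,T\bs I_d)$, $\bs Z\sim\mathcal N(0,\bs I_d)$ and $R$ be independent. Set $M=M(\bs X,R)$, $\bs Y_t=\bs X+\sqrt t\bs Z$, and
\[
\bs W_t=\bs X-\E[\bs X|\bs Y_t]=\tfrac{t}{T+t}\bs X-\tfrac{T}{T+t}\sqrt t\bs Z .
\]
Revealing $(M,R)$ lowers the least mean squared error for estimating $\bs X$ from $\bs Y_t$ by $\delta(t)=\E\|\E[\bs W_t|\bs Y_t,M,R]\|^2$. The identity of Guo, Shamai and Verd\'u~\cite{GSV} states that, for any square integrable $\bs X$ independent of $\bs Z$,
\[
I(\bs X;\bs Y_t)=\frac12\int_t^\infty\E\|\bs X-\E[\bs X|\bs Y_s]\|^2\,\frac{\mathrm ds}{s^2}.
\]
We apply it with and without conditioning on $(M,R)$. Since $(M,R)$ and $\bs Y_t$ are independent given $\bs X$,
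\[
I_t:=I(M,R;\bs Y_t)=I(\bs X;\bs Y_t)-I(\bs X;\bs Y_t|M,R)=\frac12\int_t^\infty\delta(s)\frac{\mathrm ds}{s^2}.
\]
Also $I_t=I(M;\bs Y_t|R)\le b\ln2$ for every $t>0$.

\emph{Step 2: a denoiser.}
Let $N(t)=1-\E e^{-t\|\om\|^2}$, which increases from $0$ to $1$, and let $\kappa_t=\kappa*\gamma_t$. The vector $\bs V=\int\nabla\gamma_t(\bs Y_t-\y)\psi_M(\y,R)\ud\y$ is a function of $(\bs Y_t,M,R)$. As the scheme is undistorted, $\E[\bs V|\bs X,\bs Z]=\nabla\kappa_t(\sqrt t\bs Z)$. Gaussian integration by parts gives
\[
\E\langle\bs W_t,\bs V\rangle=-\tfrac{T}{T+t}\,t\,\E\Delta\kappa_t(\sqrt t\bs Z)=\tfrac{T}{T+t}\,t\,N'(t).
\]
Applying \eqref{eq:L1} to each coordinate of $\bs V$ gives $\E\|\bs V\|^2\le\epsilon^2N'(t)+J(t)$, where
\[
J(t):=\E\|\nabla\kappa_t(\sqrt t\bs Z)\|^2=\E\big[p\,e^{tp}e^{-t(\rho^2+\rho'^2)}\big].
\]
Here $\om,\om'\sim\Lambda$ are independent, with norms $\rho,\rho'$ and inner product $p$.

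\emph{Step 3: bounding $J$.}
By symmetry of $\Lambda$, we may replace $pe^{tp}$ by $p\sinh(tp)$. Comparing power series term by term,
\[
p\sinh(tp)\le\frac{p^2}{\rho^2\rho'^2}\,\rho\rho'\sinh(t\rho\rho')\le\frac{p^2}{\rho^2\rho'^2}\cdot\frac{\rho^2\sinh(t\rho'^2)+\rho'^2\sinh(t\rho^2)}2 .
\]
Now $\E[p^2|\rho,\rho']\le\rho^2\rho'^2/d_\Lambda$, and $e^{-s}\sinh s\le1-e^{-s}$ for $s\ge0$. Hence $J(t)\le N'(t)N(t)/d_\Lambda$.

\emph{Step 4: conclusion.}
By Cauchy--Schwarz, $\delta(t)\ge(\E\langle\bs W_t,\bs V\rangle)^2/\E\|\bs V\|^2$. Thus, for every $t_0>0$,
\begin{equation}\label{eq:master}
b\ln2\ \ge\ I_{t_0}+\frac12\int_0^{t_0}\Big(\frac T{T+t}\Big)^2\frac{N'(t)}{\epsilon^2+N(t)/d_\Lambda}\ud t .
\end{equation}
As $T\to\infty$, the last term tends to $\frac{d_\Lambda}2\ln(1+\frac{N(t_0)}{d_\Lambda\epsilon^2})$. Dropping $I_{t_0}\ge0$ and letting $t_0\to\infty$ proves the first claim. For a distorted scheme, Lemma~\ref{lem:debias} and the concavity of the logarithm give $b+m\ge S/(1+\frac\pi{2m})$. We take $m=\lceil\sqrt S\rceil$.
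\end{proof}

The dropped term $I_{t_0}$ pays for telling nearby signals from distant ones. It matters in low dimension.

\begin{corollary}\label{cor:far}
For the Gaussian kernel, $b^*(\epsilon)\ln2\ge\frac d2\ln(1+\frac1{3d\epsilon^2})+\ln\frac1{\epsilon^2}-4$.
\end{corollary}
\begin{proof}
Take $t_0=1/d$ in \eqref{eq:master}, so that $N(t_0)=1-(1+2/d)^{-d/2}\ge1/3$. Put $f=\epsilon^2+\psi_M(\bs Y_{t_0},R)^2$. The Donsker--Varadhan inequality gives $I_{t_0}\ge\E\ln f-\ln\E'f$, where under $\E'$ the point $\bs Y_{t_0}$ is independent of $(\bs X,R)$. As $T\to\infty$, \eqref{eq:risk} gives $\E'f\le2\epsilon^2+o(1)$.

Now condition on $(\bs X,\bs Z)$, and set $k=e^{-\|\bs Z\|^2/(2d)}$ and $v=4\epsilon^2/k^2$. We always have $f\ge vk^2/4$. By Chebyshev's inequality, $f\ge k^2/4$ except with probability at most $v$. Since $v\ln(1/v)\le1/e$, we get $\E\ln f\ge\E\ln(k^2/4)-1/e=-1-\ln4-1/e$. Hence $I_{t_0}\ge\ln(1/\epsilon^2)-4$ for large $T$.
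\end{proof}

\section{Schemes reaching the bound}\label{sec:upper}

The first two schemes below adapt known coding ideas. Between the regimes that they cover, they miss \eqref{eq:S} by a factor that grows with $d$. The third scheme removes this factor.

\subsection{Low bitrates}

We apply the maximum-index estimator of Hadar and Shayevitz~\cite{HS} to random Fourier features. Let $\mu_L$ be the expected maximum of $L$ independent standard normal variables, so that $\mu_L^2\sim2\ln L$.

\begin{proposition}\label{prop:low}
For every kernel and all $b,m\ge1$, some undistorted $b$-bit scheme has risk at most $\mu_{2^b}^{-2}+1/m$.
\end{proposition}
\begin{proof}
Let $\z(\x)=m^{-1/2}(\cos\om_j^\top\x,\sin\om_j^\top\x)_{j\le m}$ with independent $\om_j\sim\Lambda$. This is a unit vector. Draw $L=2^b$ independent vectors $\bs g_l\sim\mathcal N(0,\bs I_{2m})$. The client sends $M=\arg\max_l\langle\bs g_l,\z(\x)\rangle$, and the server sets $\wh\kappa(\x,\y)=\langle\bs g_M,\z(\y)\rangle/\mu_L$.

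Fix the frequencies. The component of $\bs g_M$ along $\z(\x)$ has mean $\mu_L$, and variance at most $1$ by the Gaussian Poincar\'e inequality. The orthogonal component is an independent standard Gaussian vector. With $\bs w=\sum_i\alpha_i\z(\y_i)$, the estimate $\wh F(\x)$ thus has conditional mean $\langle\bs w,\z(\x)\rangle$ and conditional variance at most $\|\bs w\|^2/\mu_L^2$. By \eqref{eq:spectral}, $\E\|\bs w\|^2=\|F\|_{\mathcal H}^2$, and $\langle\bs w,\z(\x)\rangle$ has mean $F(\x)$ and variance at most $\|F\|_{\mathcal H}^2/m$.
\end{proof}

\subsection{High bitrates}

Here the client rounds $\x$ to a random grid and hashes the result. We use a grid whose rounding error is exactly Gaussian~\cite{HL}, together with signed hashing~\cite{CCF}.

\begin{proposition}\label{prop:high}
For the Gaussian kernel and $\epsilon^2\le1/d$, we have $b^*(\epsilon)\le(d+2)\log_2(2/\epsilon)+2$.
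\end{proposition}
\begin{proof}
Let $\sigma=\epsilon/2$. Draw a rectangular grid with a uniform offset and independent step sizes $\Delta_1,\dots,\Delta_d$, each distributed as $2\sigma$ times the norm of a standard Gaussian vector of $\R^3$. A coordinate of a uniform point on the sphere of $\R^3$ is uniform on $[-1,1]$. Hence the grid point $\bs c$ nearest to $\x$ has law $\mathcal N(\x,\sigma^2\bs I_d)$. Moreover, $\E\Delta_i^{-1}=(2\pi\sigma^2)^{-1/2}$.

Give each grid point an independent uniform sign $s$ and an independent uniform label $l\in\{1,\dots,L\}$. The client sends $(s(\bs c),l(\bs c))$, and the server computes
\[
\wh\kappa(\x,\y)=s(\bs c)\!\!\sum_{\bs c':\,l(\bs c')=l(\bs c)}\!\!s(\bs c')K(\bs c'-\y),\qquad K(\bs u)=\int e^{\im\om^\top\bs u+\sigma^2\|\om\|^2/2}\ud\Lambda(\om).
\]
The function $K$ is Gaussian, so the sum converges absolutely, and $K*\gamma_{\sigma^2}=\kappa$. Given the grid, the terms with $\bs c'\ne\bs c$ are centered and uncorrelated. The scheme is therefore undistorted. With $\tilde F=\sum_i\alpha_iK(\cdot-\y_i)$,
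\[
\Var\wh F(\x)\le\Var\tilde F(\bs c)+L^{-1}(2\pi\sigma^2)^{-d/2}\textstyle\int_{\R^d}\tilde F^2 .
\]
By \eqref{eq:spectral} and Cauchy--Schwarz, $\|\nabla\tilde F\|^2\le(1-2\sigma^2)^{-d/2-1}\|F\|_{\mathcal H}^2\le3\|F\|_{\mathcal H}^2$ everywhere. The first term is then at most $3\sigma^2\|F\|_{\mathcal H}^2$, by the Poincar\'e inequality. Plancherel's identity gives $\int\tilde F^2\le(2\pi)^{d/2}\|F\|_{\mathcal H}^2$. The risk is thus at most $3\sigma^2+\sigma^{-d}/L$. We take for $L$ the least power of two that is at least $\sigma^{-d-2}$.
\end{proof}

\subsection{Intermediate bitrates}

When $d\epsilon^2$ is a small constant, Prop.~\ref{prop:high} spends about $\frac12\log_2d$ bits per coordinate. To avoid this, the client only sends a few phases per coordinate. From them, the server infers the phases at many sums and differences of the frequencies. It is convenient to work in the Fourier domain.

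\begin{definition}[Sampler]
Let $\nu$ be a finite positive measure on $\R^d$. A \emph{$(b,r)$-sampler} for $\nu$ is a finitely supported complex measure $\wh\nu_{\x}$ of uniformly bounded total variation, determined by a $b$-bit message and shared randomness. We require, for every $\x$ and every bounded Borel function $\phi$,
\[
\E\int\phi\ud\wh\nu_{\x}=\int\phi(\om)e^{\im\om^\top\x}\ud\nu(\om),\qquad\Var\int\phi\ud\wh\nu_{\x}\le r\int|\phi|^2\ud\nu .
\]
\end{definition}

By \eqref{eq:spectral}, a $(b,r)$-sampler for $\Lambda$ gives the undistorted scheme $\wh\kappa(\x,\y)=\Re\int e^{-\im\om^\top\y}\ud\wh\Lambda_{\x}(\om)$, of risk at most $r$.

A phase $\vartheta$ is transmitted by \emph{$Q$-level universal quantization}~\cite{Bou,BRM}. The client rounds $\vartheta+\xi$ to a multiple of $2\pi/Q$ modulo $2\pi$, where $\xi$ is a shared uniform dither, and the server subtracts $\xi$. The result is $\wh\vartheta=\vartheta+U$ modulo $2\pi$, with $U$ uniform on $[-\pi/Q,\pi/Q]$ and independent of $\vartheta$. We put $\beta_Q=\E e^{\im U}=\frac Q\pi\sin\frac\pi Q$.

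\begin{lemma}\label{lem:rules}
Suppose that $\nu_i$ has a $(b_i,r_i)$-sampler, for $i=1,2$.
\begin{enumerate}
\item[(a)] If $0\le w\le w_0$, then $w\nu_1$ has a $(b_1,w_0r_1)$-sampler.
\item[(b)] The measure $\nu_1+\nu_2$ has a $(b_1+b_2,\max(r_1,r_2))$-sampler.
\item[(c)] If $\nu_1,\nu_2$ are probability measures, then $\nu_1*\nu_2$ has a $(b_1+b_2,r_1+r_2+r_1r_2)$-sampler.
\item[(d)] Every measure $\nu$ of mass $\tau>0$ has a $(2m,2\tau/m)$-sampler, for all $m\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), multiply the sampler by $w$. For (b), add independent samplers. For (c), convolve independent samplers, and normalize $\int|\phi|^2\ud(\nu_1*\nu_2)=1$. Given the second sampler, the first one is applied to $\om_1\mapsto\int\phi(\om_1+\om_2)\ud\wh\nu_{2,\x}(\om_2)$. The expected conditional variance is therefore at most $r_1(1+r_2)$. The conditional mean is the second sampler applied to $\om_2\mapsto\int\phi(\om_1+\om_2)e^{\im\om_1^\top\x}\ud\nu_1(\om_1)$. It has the required mean and variance at most $r_2$.

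For (d), draw $m$ independent frequencies $\om_j\sim\nu/\tau$ and send each phase $\vartheta_j=\om_j^\top\x$ with $Q=4$. Use the measure $\frac\tau{m\beta_4}\sum_je^{\im\wh\vartheta_j}\delta_{\om_j}$, and note that $\beta_4^{-2}=\pi^2/8\le2$.
\end{proof}

The next sampler is a randomly rotated cubature rule, in the spirit of~\cite{GM,ORF}. Its nodes lie in a lattice, so that $d$ phases determine the phases of all nodes.

\begin{lemma}\label{lem:sphere}
Let $d\ge3$, and let $j$ be an integer with $1\le j\le\sqrt d$. The uniform probability measure on any sphere centered at the origin has a sampler with $b\le2d\log_2(2j)$ and $r\le C/(dj^2)$.
\end{lemma}
\begin{proof}
Let $\rho$ be the radius, $\bs O$ a Haar orthogonal matrix, and $Q$ the power of two in $[2j^2,4j^2)$. The client sends the $d$ phases $\bs\vartheta=\rho\bs O^\top\x/\sqrt j$ with independent dithers. Let $\mathcal T$ be the set of vectors of $\{-1,0,1\}^d$ with exactly $j$ nonzero entries, and set
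\[
\wh\nu_{\x}=\frac1{|\mathcal T|}\sum_{\bs n\in\mathcal T}\beta_Q^{-j}\,e^{\im\bs n^\top\wh{\bs\vartheta}}\,\delta_{\rho\bs O\bs n/\sqrt j}.
\]
Each node is uniform on the sphere and $\E e^{\im\bs n^\top\bs U}=\beta_Q^j$, so the mean is correct.

Expand $g(\bs\theta)=\phi(\rho\bs\theta)e^{\im\rho\bs\theta^\top\x}$ into spherical harmonics $g_\ell$ on the unit sphere. For unit vectors $\bs\theta,\bs\theta'$ with inner product $t$, we have $\E\,g(\bs O\bs\theta)\overline{g(\bs O\bs\theta')}=\sum_\ell\|g_\ell\|_2^2P_\ell(t)$. The normalized Gegenbauer polynomials are given by Laplace's formula $P_\ell(t)=\E(t+\im\sqrt{1-t^2}\,\zeta)^\ell$, where $\zeta$ is a coordinate of a uniform unit vector of $\R^{d-1}$~\cite[Ch.~2]{AH}. Draw $\bs n,\bs n'$ independently and uniformly from $\mathcal T$. Put $t=\bs n^\top\bs n'/j$ and $W=\beta_Q^{-2j}\E_{\bs U}e^{\im(\bs n-\bs n')^\top\bs U}$. Since $|P_\ell|\le1$,
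\[
\Var\int\phi\ud\wh\nu_{\x}=\sum_{\ell\ge0}\|g_\ell\|_2^2\,\E[WP_\ell(t)]-\|g_0\|_2^2\le\Big(\E|W-1|+\sup_{\ell\ge1}|\E P_\ell(t)|\Big)\|g\|_2^2 .
\]

Let $k$ be the size of the common support of $\bs n$ and $\bs n'$. Then $\E k=j^2/d\le1$ and $\E\binom ki\le(j^2/d)^i/i!$ for all $i$. The number $W$ is a product of $k$ factors, each equal to $\beta_Q^{-2}$ or $\cos(\pi/Q)/\beta_Q$. Both lie within $\eta=C/Q^2$ of $1$. Therefore
\[
\E|W-1|\le\E(1+\eta)^k-1\le e^{\eta j^2/d}-1\le C/(dj^2).
\]

Given $k$, the variable $jt$ is a sum of $k$ independent signs. Hence $t$ is symmetric, $\E t^2=1/d$, and $\E t^4\le3\E k^2/j^4\le6/(dj^2)$. It follows that $\E P_\ell(t)=0$ for odd $\ell$, and also for $P_2(t)=(dt^2-1)/(d-1)$. The number raised to the power $\ell$ in Laplace's formula has modulus at most $1$. So for $\ell\ge4$,
\[
|P_\ell(t)|\le\E_\zeta(t^2+\zeta^2)^2\le2t^4+6/(d^2-1).
\]
Taking expectations and using $j^2\le d$ ends the proof.
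\end{proof}

One sphere has Gaussian measure zero, but the sum of two spheres covers most of the Gaussian spectrum.

\begin{proposition}\label{prop:mid}
There is a universal $d_0$ such that, for the Gaussian kernel with $d\ge d_0$ and $D:=d\epsilon^2\in[d^{-1/10},1]$, we have $b^*(\epsilon)\le Cd\log_2(2/D)$.
\end{proposition}
\begin{proof}
Let $\nu$ be the law of the sum of two independent uniform vectors of length $\sqrt{d/2}$. By Lemmas~\ref{lem:sphere} and~\ref{lem:rules}(c), for $j\le\sqrt d$ it has a sampler with $b\le4d\log_2(2j)$ and $r\le C/(dj^2)$.

Both $\nu$ and $\Lambda$ are rotation invariant. Under them, $t=\|\om\|^2/d-1$ has the respective densities
\[
c_d(1-t^2)^{(d-3)/2}\qquad\text{and}\qquad c_d'(1+t)^{d/2-1}e^{-dt/2},
\]
where $c_d$ and $c_d'$ are of order $\sqrt d$ by Stirling's formula. Since $1+t\le e^t$, we get $\mathrm d\Lambda/\mathrm d\nu\le Ce^{dt^2}$ for $|t|\le1/2$.

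Define $s>0$ by $ds^2=8\ln(2/D)$, so that $s\le1/2$ for $d\ge d_0$. On $\{|t|\le s\}$ the density ratio is at most $CD^{-8}$. By Lemma~\ref{lem:rules}(a), this part of $\Lambda$ has a sampler with $r\le D/d$ once $j=\lceil CD^{-9/2}\rceil$. This choice satisfies $j\le\sqrt d$ for $d\ge d_0$. By the chi-square tail bound, the rest of $\Lambda$ has mass at most $2e^{-ds^2/8}=D$. Lemma~\ref{lem:rules}(d) gives it a $(4d,D/d)$-sampler. We add the two parts with Lemma~\ref{lem:rules}(b).
\end{proof}

\subsection{The resulting trade-off}

\begin{theorem}[Bitrate of a kernel machine]\label{thm:tradeoff}\leavevmode
\begin{enumerate}
\item[(i)] Uniformly over all kernels, if $\epsilon\to0$ and $d_\Lambda\epsilon^2\to\infty$, then $b^*(\epsilon)=\dfrac{1+o(1)}{2\ln(2)\,\epsilon^2}$.
\item[(ii)] For the Gaussian kernel, all $d\ge1$ and all $\epsilon\in(0,1]$, we have $S(d,\epsilon)\le b^*(\epsilon)\le C\,S(d,\epsilon)$.
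\item[(iii)] For the Gaussian kernel and $\epsilon^2\le1/d$, we have $|b^*(\epsilon)-(d+2)\log_2(1/\epsilon)|\le Cd\log_2(2d)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) follows from Thm~\ref{thm:lower} and Prop.~\ref{prop:low} with $m=b^2$. Part (iii) follows from Cor.~\ref{cor:far} and Prop.~\ref{prop:high}. The lower bound in (ii) is Thm~\ref{thm:lower}. For the upper bound, let $D=d\epsilon^2$. If $D\ge1$, then $S(d,\epsilon)\ge1/(2\epsilon^2)$ and Ex.~\ref{ex:SJ} suffices. If $D<1$, then $S(d,\epsilon)\ge\frac d4\log_2(2/D)$. We use Prop.~\ref{prop:mid} when it applies. Otherwise $d<d_0$ or $D<d^{-1/10}$, so that $\log_2(2/\epsilon)\le C\log_2(2/D)$, and we use Prop.~\ref{prop:high}.
\end{proof}

\section{Flatness of monochromatic waves}\label{sec:flat}

We now prepare the study of one-bit features. Let $\mathcal M$ be a closed Riemannian manifold with nonnegative Ricci curvature. Only flat tori are needed in Sec.~\ref{sec:onebit}. For a smooth real function $u$, define its \emph{amplitude} $A[u]=(u^2+\|\nabla u\|^2)^{1/2}$. A plane wave of unit frequency has constant amplitude, and the mean of $|u|$ is $2/\pi$ times that amplitude. No other solution of $\Delta u+u=0$ has a larger ratio.

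\begin{proposition}[Amplitude inequality]\label{prop:amp}
Every smooth $u:\mathcal M\to\R$ satisfies
\[
\int|u|\ \le\ \frac2\pi\int A[u]+\int A[\Delta u+u].
\]
\end{proposition}
\begin{proof}
We bound the difference of the two sides by the integral of a divergence.

\emph{Step 1: two auxiliary functions.}
For $s=\cos\varphi$ with $0<\varphi\le\pi/2$, put $\chi(\varphi)=\frac2\pi(\sin\varphi-\varphi\cos\varphi)$ and
\[
G(s)=\frac{2\varphi}{\pi\sin\varphi}-1,\qquad H(s)=\frac1{\sin^2\varphi}\int_0^\varphi\chi(t)\cos t\ud t .
\]
We have $G(0)=0$ and $H'(0)=0$. So the odd extension of $G$ and the even extension of $H$ are $C^1$ on $(-1,1)$. Differentiation gives $(1-s^2)G'=-\chi(\varphi)/\sin\varphi$ for $s\ge0$. It then gives, on all of $(-1,1)$,
\begin{equation}\label{eq:ode}
(1-s^2)G'-sG=|s|-\frac2\pi,\qquad H'=sG'+\frac{2sH}{1-s^2}.
\end{equation}
The function $\chi$ is nonnegative and increasing. Hence $0\le H\le\chi(\varphi)/\sin\varphi\le2/\pi$. Also $|G|\le1-2/\pi$. Therefore
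\begin{equation}\label{eq:signs}
H\ge0,\qquad G'+\frac{H}{1-s^2}\le0,\qquad|G|+H\le1 .
\end{equation}

\emph{Step 2: the Laplacian of the amplitude.}
Fix $\eta>0$ and set
\[
A=(u^2+\|\nabla u\|^2+\eta^2)^{1/2},\quad s=u/A,\quad\bs g=\nabla A,\quad r=\Delta u+u,\quad E=ur+\langle\nabla u,\nabla r\rangle .
\]
Then $|s|<1$ and $\|\nabla u\|^2=A^2(1-s^2)-\eta^2$. Under nonnegative Ricci curvature, Bochner's formula reads $\frac12\Delta\|\nabla u\|^2\ge\|\nabla^2u\|^2+\langle\nabla u,\nabla\Delta u\rangle$, with the Frobenius norm of the Hessian. It yields
\[
A\Delta A\ge\|\nabla^2u\|^2-u^2-\|\bs g\|^2+E .
\]
Differentiating $A^2$ gives $(\nabla^2u)\nabla u=A(\bs g-s\nabla u)$. So $\|\nabla^2u\|^2\ge\|\bs g-s\nabla u\|^2/(1-s^2)$. Expanding this square,
\begin{equation}\label{eq:bochner}
A\Delta A\ge\frac{s^2\|\bs g\|^2-2s\langle\bs g,\nabla u\rangle-s^2\eta^2}{1-s^2}+E .
\end{equation}

\emph{Step 3: the vector field.}
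Let $\bs\Phi=G(s)\nabla u+H(s)\bs g$, which is $C^1$. Since $A\nabla s=\nabla u-s\bs g$,
\[
A\operatorname{div}\bs\Phi=AG\,(r-u)+H\,A\Delta A+\langle G'\nabla u+H'\bs g,\nabla u-s\bs g\rangle .
\]
We insert \eqref{eq:bochner}, using $H\ge0$, and collect terms:
\begin{align*}
A\operatorname{div}\bs\Phi\ \ge\ &A^2\big[(1-s^2)G'-sG\big]+\Big[H'-sG'-\frac{2sH}{1-s^2}\Big]\langle\bs g,\nabla u\rangle\\
&+\Big[\frac{s^2H}{1-s^2}-sH'\Big]\|\bs g\|^2+\Big[-G'-\frac{s^2H}{1-s^2}\Big]\eta^2+AGr+HE .
\end{align*}
By \eqref{eq:ode}, the first bracket is $|s|-2/\pi$, the second is zero, and the third is $-s^2(G'+\frac H{1-s^2})$. By \eqref{eq:signs}, the third and fourth brackets are nonnegative. Finally, $|r|$ and $|E|/A$ are both at most $A[r]$, and $|G|+H\le1$. Dividing by $A$ gives
\[
\operatorname{div}\bs\Phi\ge|u|-\tfrac2\pi A-A[r].
\]
We integrate over $\mathcal M$ and let $\eta\to0$.
\end{proof}

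\begin{theorem}[The plane wave is the flattest eigenfunction]\label{thm:flat}
If $u:\mathcal M\to\R$ satisfies $-\Delta u=\lambda u$ with $\lambda>0$, then
\[
\|u\|_1\le\frac{2\sqrt2}{\pi}\,\|u\|_2 .
\]
On a flat torus, equality holds exactly for the plane waves $u(\x)=c\cos(\om^\top\x+\xi)$.
\end{theorem}
\begin{proof}
Rescale the metric so that $\lambda=1$. Then $\|A[u]\|_2^2=2\|u\|_2^2$, and the inequality follows from Prop.~\ref{prop:amp} and Cauchy--Schwarz. Plane waves give equality.

Conversely, equality with $u\ne0$ forces $A[u]$ to be constant, say equal to $1$. On a flat torus, the gradient and the Laplacian of $A[u]^2$ then give $(\nabla^2u)\nabla u=-u\nabla u$ and $\|\nabla^2u\|^2=u^2$. Where $\nabla u\ne0$, this means $\nabla^2u=-u\nabla u\nabla u^\top/(1-u^2)$, so $\arccos u$ has zero Hessian. Thus $u$ is a plane wave on an open set, hence everywhere by analyticity.
\end{proof}

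The error term of Prop.~\ref{prop:amp} lets us replace one eigenvalue by a band, at a cost independent of the dimension.

\begin{corollary}\label{cor:shell}
Let $h:[0,\infty)\to[0,1]$ satisfy $|\lambda-1|\sqrt{1+\lambda}\,h(\lambda)\le\delta$ for all $\lambda$. For every $\lambda_0>0$ and every measurable $a:\mathcal M\to[-1,1]$,
\[
\|h(-\Delta/\lambda_0)a\|_2\le\tfrac{2\sqrt2}\pi+2\delta .
\]
\end{corollary}
\begin{proof}
By rescaling and monotone convergence, assume that $\lambda_0=1$ and that $h$ has bounded support. Let $v=h(-\Delta)a$ and $u=h(-\Delta)v$, which is smooth. Then $\|v\|_2^2=\int au\le\|u\|_1$. Expanding in eigenfunctions gives $\|A[\Delta u+u]\|_2\le\delta\|v\|_2$. Since $\sqrt{1+\lambda}\le\sqrt2+|\lambda-1|$, it also gives $\|A[u]\|_2\le(\sqrt2+\delta)\|v\|_2$. Now apply Prop.~\ref{prop:amp}.
\end{proof}

In particular, a periodic $\pm1$-valued function of any number of variables has at most a fraction $8/\pi^2+O(\delta)$ of its energy in a spectral shell of relative width $\delta$.

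\section{Optimality of semi-quantized random Fourier features}\label{sec:onebit}

A one-bit feature is a pair $(a,\psi)$ of jointly measurable random functions on $\R^d$, with $a$ taking the values $\pm1$. It estimates the kernel by $a(\x)\psi(\y)$, whose second moment is $\E\psi(\y)^2$. The pair used in \eqref{eq:SJ} has $\E\psi(\y)^2=\pi^2/8$. We assume no periodicity, stationarity or smoothness, and we allow a small distortion.

\begin{theorem}[One-bit features]\label{thm:onebit}
Let $\kappa$ be the Gaussian kernel on $\R^d$. Suppose that $|a|\le1$ and that, for some $\eta\in[0,1/2]$,
\[
|\E\,a(\x)\psi(\y)-\kappa(\x-\y)|\le\eta\quad\text{for all }\x,\y .
\]
Put $\theta=d^{-1/3}+(\ln(1/\eta))^{-1/2}$, the second term being zero if $\eta=0$. Then
\[
V:=\sup_{\y}\E\psi(\y)^2\ge\frac{\pi^2}8-C\theta .
\]
If moreover $|\psi|\le\Gamma$ for a constant $\Gamma$, then $\Gamma\ge\pi^2/8-C\theta$.
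\end{theorem}
\begin{proof}
We may assume that $V$ is finite and that $\theta$ is small. Let $n=\lfloor\min(d^{2/3},\frac1{12}\log_2(1/\eta))\rfloor\ge1$. Then $n^{-1/2}$, $n/d$ and $64^n\eta$ are all at most $C\theta$. We use the band-pass filter
\[
h(\lambda)=\big(4\cdot2^{-\lambda}(1-2^{-\lambda})\big)^n=\big(1-(1-2^{1-\lambda})^2\big)^n .
\]
We have $h(\lambda)\le e^{-n(\lambda-1)^2/4}$ on $[0,2]$, and $h(\lambda)\le(3/4)^{n-1}2^{2-\lambda}$ for $\lambda\ge2$. So Cor.~\ref{cor:shell} applies with $\delta\le C/\sqrt n$. By the binomial formula, $h(\|\om\|^2/d)$ is the Fourier transform of a signed combination $k$ of centered Gaussian densities, with $\int|k|\le8^n$. Since $h(\lambda)^2\ge1-2n(\lambda-1)^2$ and $\E(\|\om\|^2/d-1)^2=2/d$,
\[
\int_{\R^d}(k*k)\,\kappa=\int h(\|\om\|^2/d)^2\ud\Lambda(\om)\ge1-4n/d .
\]

Restrict $a$ and $\psi$ to the box $B=[0,T)^d$, and extend them periodically to functions $a_T,\psi_T$. On the torus $\R^d/T\mathbb Z^d$, convolution with $k$ is the operator $h(-\Delta/d)$. Consider
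\[
P_T:=\E\langle k*a_T,k*\psi_T\rangle=\int_{\R^d}(k*k)(\z)\,\frac1{T^d}\int_B\E[a_T(\y+\z)\psi(\y)]\ud\y\ud\z .
\]
The inner expectation is bounded in absolute value by $\sqrt V$. It is within $\eta$ of $\kappa(\z)$ whenever $\y+\z\in B$. For fixed $\z$, the fraction of points $\y\in B$ with $\y+\z\notin B$ tends to zero. Dominated convergence gives
\[
\liminf_{T\to\infty}P_T\ge1-4n/d-64^n\eta\ge1-C\theta .
\]

On the other hand, Cor.~\ref{cor:shell} bounds $\|k*a_T\|_2$ by $\frac{2\sqrt2}\pi+C\theta$ for every realization. As $h\le1$, we have $\E\|k*\psi_T\|_2\le\sqrt V$. So $P_T\le(\frac{2\sqrt2}\pi+C\theta)\sqrt V$, which proves the first claim. If $|\psi|\le\Gamma$, the corollary also applies to $\psi_T/\Gamma$, and $P_T\le(\frac{2\sqrt2}\pi+C\theta)^2\,\Gamma$.
\end{proof}

\begin{corollary}[Minimax error]\label{cor:minimax}
For the Gaussian kernel, consider all estimators $\wh\kappa(\x,\y)=\frac1m\sum_{j\le m}a_j(\x)\psi_j(\y)$ built from i.i.d.\ one-bit features, whose law may depend on $d$ and $m$. As $\min(d,m)\to\infty$,
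\[
\inf_{\wh\kappa}\ \sup_{\x,\y}\ \E\big(\wh\kappa(\x,\y)-\kappa(\x-\y)\big)^2=\frac{\pi^2/8+o(1)}m,
\]
and \eqref{eq:SJ} attains this value. The same holds for the risk \eqref{eq:risk}. If the server features are also binary, with values $\pm\Gamma$, the error is at least $((\pi^2/8)^2-o(1))/m$.
\end{corollary}
\begin{proof}
The risk dominates the pairwise error, so Ex.~\ref{ex:SJ} gives the upper bounds. If the pairwise error is at most $2/m$, the distortion is at most $\eta=\sqrt{2/m}$. Letting $\x\to\infty$ with $\y$ fixed shows that this error is at least $(V-\eta^2)/m$. We conclude with Thm~\ref{thm:onebit}, noting that $V=\Gamma^2$ in the fully binary case.
\end{proof}

Leaving one side unquantized thus gives a provable gain over every i.i.d.\ fully binary pair, symmetric or not.

\begin{remark}
By Ex.~\ref{ex:SJ}, the value $\pi^2/8$ is available for every shift-invariant kernel, so the Gaussian kernel is asymptotically the hardest one. Other kernels can be easier. If $a$ is the product over the coordinates of independent stationary telegraph signals of rate $1/2$, then $\E\,a(\x)a(\y)=e^{-\|\x-\y\|_1}$ with $V=1$.
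\end{remark}

\section{Conclusion}\label{sec:conclusion}

We determined the number of bits that a client must send to a Gaussian kernel machine, up to a universal factor in every dimension and at every accuracy. We found the exact leading term at very high bitrates, and at low bitrates for all kernels of large spectral dimension. In high dimension, the semi-quantized features of~\cite{SJ} are the best i.i.d.\ one-bit features for the Gaussian kernel. Joint coding improves on them by the factor $\pi^2\ln(2)/4$ when $1\ll b\ll d$, and exponentially when $b\gg d$.

Several questions remain. We do not know the leading constant of $b^*$ between the regimes (i) and (iii) of Thm~\ref{thm:tradeoff}. The schemes of Sec.~\ref{sec:upper} were designed to save bits, and their computing time can be very large. Our risk is a mean squared error for each query, and the server uses its kernel estimates linearly. Bounds that hold for all queries at once, or servers that use the whole machine in a nonlinear way, may have other constants. Finally, it would be interesting to know whether plane waves remain optimal for scalar features with more than two levels.

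\end{document}
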